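# $f$-MICL beyond KL: Which Divergences Recover the Leading Latent Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

A contrastive encoder often has fewer output dimensions than the data have latent factors, so its objective decides which factors are kept. We determine this decision exactly for contrastive learning with $f$-mutual information ($f$-MICL), when the two views are arbitrary invertible transformations of correlated Gaussian factors. The similarity is a Gaussian kernel with a learned correction for the marginals.

For every power divergence of order $t\in[0,1]$, and every mixture of these, the best shared nonlinear encoder of dimension $d$ returns the $d$ leading canonical variates. It is unique up to a rigid motion whenever the $d$-th and $(d+1)$-th correlations differ. This covers the squared Hellinger, reverse KL, Jeffrey and KL divergences. The range of orders is sharp: for every $t\notin[0,1]$, a hash of the weakest factors can beat the leading factors by an unbounded margin.

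With untied encoders, reverse KL still recovers the canonical variates, whereas under KL two dimensions can capture almost all of the mutual information. For $t<1$ the proof is topological. It rests on a version of Gromov's pancake decomposition in which every piece is exactly Gaussian.

## 1 Introduction

Contrastive learning fits a similarity between feature vectors so that two views of one sample score higher than views of unrelated samples. Lu et al. (2023) organized a large family of such objectives by the choice of an $f$-divergence. They derived their similarity function from the assumption that the joint density of the features is a Gaussian kernel. In their experiments the choice of $f$ matters, and they left open how to make this choice on theoretical grounds.

If the encoder can represent the true density ratio, every strictly convex $f$ has the same population optimum. The choice becomes a real one under a *bottleneck*, when the feature dimension $d$ is smaller than the number $n$ of latent factors. A nonlinear encoder then has many options. It can keep $d$ factors, spend several coordinates on polynomials of one strong factor, or fold many factors into a few coordinates. This leads to two questions:

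*(1) For which divergences does the best encoder keep the $d$ most correlated factors, without distorting them?*

*(2) Is the Gaussian law of the features a consequence of optimization, or must it be assumed?*

We study both in the Gaussian latent model, with no restriction on the spectrum of correlations and no continuity assumption on the encoder. Our contributions are the following.

- We prove that canonical correlation analysis (CCA) of the latent factors is the global optimum for all power divergences of order $t\in[0,1]$ and their mixtures (Theorems 4 and 5). Under a spectral gap, the optimal features are therefore jointly Gaussian. The endpoint $t=1$ (KL) needs no topology and is the easy case. The substance of the result is $t<1$.
- We prove a decomposition of a Gaussian measure into Gaussian measures of rank at most $d$ on which $d$ arbitrary continuous functionals are constant (Theorem 6).
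- We show that the conclusion fails for every other real order (Theorem 8). This classifies the power family.
- We separate reverse KL from KL for untied encoders (Theorem 9). The first always selects the leading factors, while the second can escape the bottleneck in dimension two.

## 2 $f$-Mutual Information of Gaussian Factors

**Assumption 1 (Gaussian factors).** The two views are $\Phi(z)$ and $\Phi(z')$, where $\Phi$ is an injective Borel map from $\mathbb R^n$ to a Euclidean space. The pairs $(z_k,z'_k)$ are independent. Each is Gaussian with zero means, unit variances and correlation $\rho_k$, where $1>\rho_1\ge\dots\ge\rho_n\ge0$. We fix $1\le d<n$ with $\rho_d>0$.

An encoder can invert $\Phi$, so we identify the views $(x,y)$ with $(z,z')$. We write $p_+$ for their joint law and $p_\times$ for the product of its marginals. The density ratio of one factor is
$$r_\rho(x,y)=(1-\rho^2)^{-1/2}\exp\Big(\kappa(\rho)\big[xy-\tfrac\rho2(x^2+y^2)\big]\Big),\qquad \kappa(\rho)=\frac{\rho}{1-\rho^2}.$$

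**Definition 2 (scores).** The *shared* scores $\mathcal S_d$ and the *untied* scores $\mathcal U_d$ are, respectively, the functions
$$s(x,y)=-\tfrac12\|g(x)-g(y)\|^2+b(x)+b(y),\qquad s(x,y)=g(x)\cdot h(y)+a(x)+b(y).$$
Here $g,h:\mathbb R^n\to\mathbb R^d$ and $a,b:\mathbb R^n\to\mathbb R$ are measurable and grow at most polynomially.

The growth condition only keeps Gaussian moments finite, and it allows all bounded measurable functions. Expanding the square shows that $\mathcal S_d$ is the subclass of $\mathcal U_d$ with $h=g$ and $a=b$.

For a convex $f$ with conjugate $f^*$, the $f$-MICL objective is
$$L_f(s)=\mathbb E_{p_+}f'(e^{s})-\mathbb E_{p_\times}f^*\circ f'(e^{s}).\tag{1}$$
It is a lower bound on the $f$-mutual information $I_f$ (Nguyen et al., 2010). The $f$-Gaussian similarity of Lu et al. (2023) is the case where $g$ takes values on a sphere and $b$ is constant. A nonconstant $b$ accounts for the marginal densities in the density ratio, which they assume to be uniform.

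For real $t$, define $f_t$ by $f_t''(u)=u^{t-2}$ and $f_t(1)=f_t'(1)=0$. Put $\bar t=1-t$. Then
$$L_{f_t}(s)=\mathbb E_{p_+}\frac{1-e^{-\bar ts}}{\bar t}-\mathbb E_{p_\times}\frac{e^{ts}-1}{t},\tag{2}$$
with the limiting integrands at $t=0$ and $t=1$. Adding a multiple of $u-1$ to $f$ does not change (1).

**Definition 3 (power mixture).** A function $f$ with $f(1)=0$ is a *power mixture* if $f''(u)=\int_{[0,1]}u^{t-2}\,\nu(dt)$ for some finite positive measure $\nu\neq0$.

The weighting parameter $\alpha$ of Lu et al. replaces $f''$ by $\alpha^{-1}f''(\cdot/\alpha)$, which preserves this class.

**Table 1:** The optimum under a bottleneck. "Fails" means that CCA is suboptimal for some Gaussian spectrum.

| Divergence | Order $t$ | Shared encoder | Untied encoders |
|---|---|---|---|
| Reverse KL | $0$ | CCA | CCA |
| Squared Hellinger | $1/2$ | CCA | open |
| Jeffrey | mixture of $0$ and $1$ | CCA | open |
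| KL | $1$ | CCA | fails |
| Pearson $\chi^2$, Tsallis | $>1$ | fails | fails |
| Neyman $\chi^2$ | $-1$ | fails | fails |

## 3 $f$-MICL under a Bottleneck

### 3.1 The optimal encoder

Define the CCA encoder and its score by
$$\ell(x)=\big(\sqrt{\kappa(\rho_k)}\,x_k\big)_{k\le d},\qquad s_\star(x,y)=\sum_{k\le d}\log r_{\rho_k}(x_k,y_k).$$
The score $s_\star$ belongs to $\mathcal S_d$, with $g=\ell$ and a quadratic $b$.

**Theorem 4 (optimal encoder).** *Let $f$ be a power mixture. Under Assumption 1, every $s\in\mathcal S_d$ satisfies*
$$L_f(s)\le L_f(s_\star)=I_f(z_{1:d};z'_{1:d}).$$
*If $\rho_d>\rho_{d+1}$, equality holds only when $s=s_\star$ almost everywhere. In that case $g=O\ell+c$ almost everywhere, for an orthogonal matrix $O$ and a vector $c$.*

The theorem compares $\ell$ with encoders that use all $n$ factors. Such encoders can retain far more information than $\ell$, since $\mathbb R^n$ injects measurably into $\mathbb R$. None of that extra information improves the Gaussian similarity.

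The theorem also answers the second question. The optimal features are jointly Gaussian, and their density ratio is a Gaussian kernel times marginal factors. Their covariance has eigenvalues $\kappa(\rho_k)$, so they are isotropic only when $\rho_1=\rho_d$.

We derive Theorem 4 from an inequality for the variational form of the Rényi divergence. For a law $\mu$, put
$$\Lambda^\mu_\tau(\varphi)=\tau^{-1}\log\mathbb E_\mu e^{\tau\varphi}\quad(\tau>0),\qquad\Lambda^\mu_0(\varphi)=\mathbb E_\mu\varphi .$$
For $t\in[0,1]$, define
$$J_t(s)=-\Lambda^{p_+}_{\bar t}(-s)-\Lambda^{p_\times}_t(s),\qquad j_t(\rho)=\frac1{2t\bar t}\log\frac{1-\bar t^2\rho^2}{(1-\rho^2)^{\bar t}} .$$
The limiting values are $j_1(\rho)=-\frac12\log(1-\rho^2)$ and $j_0(\rho)=\frac{\rho^2}{1-\rho^2}-j_1(\rho)$.

**Theorem 5 (Rényi form).** *Under Assumption 1, for all $t\in[0,1]$ and $s\in\mathcal S_d$,*
$$J_t(s)\le J_t(s_\star)=\sum_{k\le d}j_t(\rho_k).$$
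*If $\rho_d>\rho_{d+1}$, equality holds only when $s-s_\star$ is almost everywhere constant.*

### 3.2 Gaussian pancakes

A conditioning argument reduces Theorem 5 to a flat spectrum. There the positive term of $J_1$ is a second moment of $g(x)-g(y)$, and a spectral gap controls it.

For $t<1$ the positive term is an exponential moment. A sharp bound requires tilting the data distribution in exactly the $d$ directions that the encoder uses. Tilting all $n$ directions costs too much, and for a nonlinear encoder the relevant directions change from place to place.

We therefore cut the law of the shared content of the two views into $d$-dimensional pieces, and tilt each piece separately. Negative pairs involve different pieces, so the pieces must overlap in feature space. We arrange this by giving them all the same tilted mean of $g$. The tilt depends on the piece, which makes this a nonlinear constraint.

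**Theorem 6 (Gaussian pancakes).** *Let $1\le d<n$ and $\Omega=\{(m,\Sigma):m\in\mathbb R^n,\ 0\preceq\Sigma\preceq I\}$. For every continuous $c:\Omega\to\mathbb R^d$ there is a probability measure $\Pi$ on $\Omega$ such that:*

1. *$\int N(m,\Sigma)\,d\Pi=N(0,I)$;*
2. *$\operatorname{rank}\Sigma\le d$, $\Pi$-almost surely;*
3. *$c$ is $\Pi$-almost surely constant.*

### 3.3 Error exponents

Having all orders $t\in(0,1)$ gives a statement that does not refer to any training objective. Suppose we decide between $p_+$ and $p_\times$ from many independent pairs, by comparing their average score with a threshold $\tau$. The Chernoff exponents of the two errors are
$$E_+=\sup_{\lambda>0}-\log\mathbb E_{p_+}e^{-\lambda(s-\tau)},\qquad E_\times=\sup_{\lambda>0}-\log\mathbb E_{p_\times}e^{\lambda(s-\tau)}.$$
Let $p_+^{(d)}$ and $p_\times^{(d)}$ be the corresponding laws of the first $d$ factors.

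**Corollary 7 (error exponents).** *For every $s\in\mathcal S_d$, every $\tau$, and every law $R$ on $\mathbb R^{2d}$, either $E_+\le\mathrm{KL}(R\|p_+^{(d)})$ or $E_\times\le\mathrm{KL}(R\|p_\times^{(d)})$.*

These inequalities describe the optimal trade-off for testing $p_+^{(d)}$ against $p_\times^{(d)}$, which thresholds on $s_\star$ attain (Blahut, 1974). So a single encoder is best at every operating point.

## 4 Sharpness

### 4.1 Orders outside $[0,1]$

**Theorem 8 (other orders).** *Let $t\notin[0,1]$ and $d\ge2$. Choose*
$$\frac1{|2t-1|}<\rho<\rho'<\min\Big\{1,\frac1{|1-t|}\Big\},$$
*which is always possible. Let $\rho_k=\rho'$ for $k\le d$ and $\rho_k=\rho$ for $k>d$.*

*On scores that depend only on the first $d$ factors, $L_{f_t}$ is bounded by a constant independent of $n$. For all large $n$, some score in $\mathcal S_2$ ignores the first $d$ factors and satisfies*
$$L_{f_t}(s)\ge n^{(|2t-1|\rho-1)/2}.$$
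*Its encoder takes values on a circle, and its $b$ is constant.*

The bad score has exactly the form used by Lu et al. (2023). The failure is thus not caused by the marginal correction.

### 4.2 Untied encoders

With untied encoders the two views may have different maps $\Phi$, as in multimodal learning.

**Theorem 9 (untied encoders).**

*(a) For reverse KL ($t=0$), the inequalities of Theorems 4 and 5 hold for every $s\in\mathcal U_d$. If $\rho_d>\rho_{d+1}$, every maximizer has $g=A\ell+c$ and $h=A^{-\top}\ell+c'$ for an invertible matrix $A$ and vectors $c,c'$.*

*(b) Fix $n\ge3$ and let $\rho_k=\sqrt{1-\delta^2}$ for all $k$, so that the mutual information is $n\log(1/\delta)$. As $\delta\to0$, there are bounded scores $s\in\mathcal U_2$ with*
$$L_{f_1}(s)\ge n\log(1/\delta)-2n\log\log(1/\delta)-O_n(1).$$
*In contrast, the maximum of $L_{f_1}$ over $\mathcal S_2$ is $2\log(1/\delta)$.*

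The uniformity criterion of Lu et al. excludes reverse KL. Once the marginals are corrected, however, reverse KL has a guarantee that KL lacks.

## 5 Related Work

**Identifiability.** Zimmermann et al. (2021) recover latent factors when the similarity matches the data model. Klindt et al. (2026) prove linear identifiability for Gaussian factors under a Gaussianity constraint. Their main theorem has equal correlations and $d=n$. Baptista et al. (2025) solve rank-constrained contrastive problems for Gaussian data with linear encoders. Betser et al. (2026) bound alignment by a maximal correlation and obtain asymptotically Gaussian projections. Theorem 4 allows a bottleneck, unequal correlations and nonlinear encoders together, for a continuum of divergences.

**Spectral methods.** The spectral contrastive loss selects the leading eigenfunctions of the augmentation operator (HaoChen et al., 2021). For Gaussian factors these are Hermite polynomials, which also underlie the analysis of nonlinear CCA by Han et al. (2026). When $\rho_1^2>\rho_d$, a quadratic function of the first factor outranks the $d$-th factor. Such harmonics are a known difficulty in slow feature analysis (Sprekeler et al., 2014). Theorem 4 excludes them for every spectrum.

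**Divergences and low-rank scores.** The functional $J_t$ is the variational form of the Rényi divergence (Birrell et al., 2021). Lee and Shin (2022) use a skewed version for contrastive learning. Ray et al. (2026) study representations defined by general divergences, and Li et al. (2026) bound the approximation error of inner-product scores. Zou et al. (2026) prove a Gaussian extremal inequality for self-couplings under a KL constraint. Our elementary Lemma 10, combined with Jensen's inequality, is a dual statement of the same kind.

**Localization.** Decomposing a measure into low-dimensional pieces under finitely many constraints is the localization method (Lovász and Simonovits, 1993). Gromov (2003) handled nonlinear constraints by a Borsuk–Ulam theorem for trees, for which see also Memarian (2011). His pieces are convex sets. Stochastic localization (Eldan, 2013) keeps Gaussian pieces Gaussian, and it has been steered to preserve constraints by Klartag (2018) and Eldan et al. (2022). Theorem 6 applies Gromov's topological argument to a discrete form of that process.

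**Hashing and trees.** The encoder in Theorem 8 is a cross-polytope hash (Andoni et al., 2015). Theorem 9(b) adapts the idea of embedding trees in the hyperbolic plane (Sarkar, 2011).

## 6 Conclusion

For Gaussian factors and a shared encoder, a power divergence always selects the leading canonical variates if and only if its order lies in $[0,1]$. Within that range the choice of $f$ does not affect the population optimum. It does matter when the encoders are untied.

**Limitations and future work.** The Jensen–Shannon and Vincze–Le Cam divergences are not power mixtures, and we do not settle them. Untied encoders remain open for $0<t<1$, although by continuity the failure in Theorem 9(b) persists for $t$ near $1$. For spherical encoders with constant $b$, Theorem 4 gives an upper bound but does not identify the maximizer. All results concern global optima of population objectives, and they say nothing about finite batches or training dynamics.

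## A Additional theoretical results

### A.1 Standard inequalities

Gibbs' variational inequality and the concavity of the logarithm give, respectively,
$$\Lambda^\mu_\tau(\varphi)\ge\mathbb E_\nu\varphi-\tau^{-1}\mathrm{KL}(\nu\|\mu)\quad(\tau>0),\tag{3}$$
$$\Lambda^\mu_\tau(\varphi)\ge\int\Lambda^{\mu_\omega}_\tau(\varphi)\,\Pi(d\omega)\quad\text{if }\mu=\int\mu_\omega\,\Pi(d\omega),\ \tau\ge0.\tag{4}$$
In particular $\Lambda^\mu_\tau(\varphi)\ge\mathbb E_\mu\varphi$. So every $\Lambda$ below lies in $(-\infty,\infty]$, and its averages are well defined.

Suppose $(X,Y)$ is Gaussian with equal marginals and that, in some orthonormal basis, its coordinate pairs are independent with correlations in $[0,\eta]$. Expanding $g$ in Hermite polynomials (Mehler's formula) gives
$$\tfrac12\mathbb E\|g(X)-g(Y)\|^2\ge(1-\eta)\,\mathbb E\|g(X)-\mathbb Eg(X)\|^2.\tag{5}$$

### A.2 Tilting one factor

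Let $P_\rho$ be the law of one factor pair, so that $P_0=N(0,I_2)$. Let $M_\rho=r_\rho^tP_0/Z_t(\rho)$ be the normalized tilt. Its precision matrix is $t$ times that of $P_\rho$ plus $\bar tI$. Hence, under $M_\rho$, the variables $(x\pm y)/\sqrt2$ are independent centered Gaussians with variances $v_\pm$, where
$$v_\pm(\rho)=\frac{1\pm\rho}{1\pm\bar t\rho},\qquad Z_t(\rho)=\frac{(1-\rho^2)^{\bar t/2}}{(1-\bar t^2\rho^2)^{1/2}} .\tag{6}$$
These formulas hold for all real $t$ with $|\bar t|\rho<1$.

Now let $0<t<1$. Then $-\log Z_t=t\bar t\,j_t$. The correlation of $M_\rho$ is increasing in $\rho$ and satisfies
$$\tilde\rho=\frac{t\rho}{1-\bar t\rho^2},\qquad 1-\tilde\rho^2=\frac{(1-\rho^2)(1-\bar t^2\rho^2)}{(1-\bar t\rho^2)^2}.$$
Let $\tilde\mu_\rho$ be the marginal of $M_\rho$, and put
$$H(\rho)=t\,\mathrm{KL}(M_\rho\|P_\rho)+2\bar t\,\mathrm{KL}(\tilde\mu_\rho\|N(0,1)).$$
We have the two identities
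$$t\,\mathrm{KL}(M_\rho\|P_\rho)+\bar t\,\mathrm{KL}(M_\rho\|P_0)=-\log Z_t(\rho),\qquad\mathrm{KL}(M_\rho\|P_0)=j_1(\tilde\rho)+2\,\mathrm{KL}(\tilde\mu_\rho\|N(0,1)).$$
Together they give
$$H(\rho)=t\bar t\,j_t(\rho)-\bar t\,j_1(\tilde\rho)=\tfrac{1+\bar t}2\log(1-\bar t^2\rho^2)-\bar t\log(1-\bar t\rho^2).\tag{7}$$
Thus $H(0)=0$. Moreover $H$ is increasing, because
$$\frac{dH}{d(\rho^2)}=\bar t^2\Big[\frac1{1-\bar t\rho^2}-\frac{1+\bar t}{2(1-\bar t^2\rho^2)}\Big]>0.$$

### A.3 A lower bound on the negative term

**Lemma 10.** *Let $s\in\mathcal S_d$, $t\in(0,1]$, $\eta\in[0,1)$ and $c\in\mathbb R^d$. Put $\varphi=b-\frac{1-\eta}2\|g-c\|^2$. For every law $\mu$,*
$$\Lambda_t^{\mu\otimes\mu}(s)\ge2\Lambda^\mu_t(\varphi)-\frac dt\,j_1(\eta).$$

*Proof.* Translate $g$ so that $c=0$. Let $F(w)=\mathbb E_\mu\, e^{tb-\|\sqrt t g-w\|^2}$ for $w\in\mathbb R^d$, and let $\lambda=\frac{1-\eta}{1+\eta}$. Gaussian integration gives
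$$\mathbb E_{\mu\otimes\mu}e^{ts}=\Big(\frac2\pi\Big)^{d/2}\int F^2,\qquad\int F(w)e^{-\lambda\|w\|^2}dw=\Big(\frac\pi{1+\lambda}\Big)^{d/2}\mathbb E_\mu e^{t\varphi}.$$
Also $\int e^{-2\lambda\|w\|^2}dw=(\pi/2\lambda)^{d/2}$. The Cauchy–Schwarz inequality and the identity $4\lambda/(1+\lambda)^2=1-\eta^2$ now give
$$\mathbb E_{\mu\otimes\mu}e^{ts}\ge(1-\eta^2)^{d/2}\big(\mathbb E_\mu e^{t\varphi}\big)^2.\qquad\square$$

### A.4 The Borsuk–Ulam theorem for trees

Consider the complete binary tree of depth $D$, with automorphism group $\Gamma$. Let $\mathcal V=(\mathbb S^d)^{2^D-1}$ be the set of assignments of a unit vector $v_w\in\mathbb R^{d+1}$ to each internal node $w$. An automorphism moves $v_w$ to the image of $w$, and negates it if it exchanges the left and right children of $w$. The group also acts on $(\mathbb R^d)^{2^D}$ by permuting the leaves.

**Lemma 11 (Gromov, 2003; Memarian, 2011).** *Every continuous equivariant map $\mathcal V\to(\mathbb R^d)^{2^D}$ takes a value whose $2^D$ components are all equal.*

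*Proof.* We recall the argument. A nontrivial automorphism fixes each node of least depth at which it exchanges children, and negates the vector there. So $\Gamma$ acts freely on $\mathcal V$.

Let $E$ be the quotient of $(\mathbb R^d)^{2^D}$ by its diagonal. Then $\dim E=d(2^D-1)=\dim\mathcal V$. Equivariant maps $\mathcal V\to E$ are the sections of a vector bundle of that rank over the closed manifold $\mathcal V/\Gamma$.

Let $\pi:\mathbb R^{d+1}\to\mathbb R^d$ drop the last coordinate. Assign to each leaf the sum of $\pm\pi(v_w)$ over its ancestors $w$, with the sign given by the child through which the leaf is reached. This map is equivariant. By the Haar expansion, $(\pi(v_w))_w\mapsto E$ is a linear isomorphism. So the zeros in $E$ are nondegenerate, and they occur exactly when every $v_w$ is a pole.

There are $2^{2^D-1}=|\Gamma|$ such points, so they form one orbit. The bundle therefore has mod 2 Euler number $1$, and every continuous section has a zero. $\square$

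## B Proofs

### B.1 Proof of Theorem 6

**The tree.** Fix $\varepsilon\in(0,1)$ and $K=\lceil\varepsilon^{-3}\rceil$. Take a tree of depth $K\binom n{d+1}$. Assign each subset $S\subset\{1,\dots,n\}$ of size $d+1$ to $K$ of its levels. At those levels, identify $\mathbb S^d$ with the unit sphere of the coordinate subspace $\mathbb R^S\subset\mathbb R^n$.

Given a point of $\mathcal V$, attach a state in $\Omega$ to every node. The root has state $(0,I)$. A node with state $(m,\Sigma)$ and vector $v$ has children with states
$$\big(m\pm\varepsilon\Sigma v,\ \ \Sigma-\varepsilon^2\Sigma vv^\top\Sigma\big).$$
These lie in $\Omega$, because $\Sigma vv^\top\Sigma\preceq(v^\top\Sigma v)\Sigma\preceq\Sigma$.

Replacing $v$ by $-v$ exchanges the two children. So the values of $c$ at the leaves form a continuous equivariant map. By Lemma 11, we can choose the vectors so that all these values equal some $c_\varepsilon$. Let $\Pi_\varepsilon$ be the law of the state of a uniformly random leaf.

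Along any path from the root, $\Sigma$ decreases, and its trace drops by $\varepsilon^2\|\Sigma v\|^2$ at each step. Hence
$$\sum_{\text{path}}\varepsilon^2\|\Sigma v\|^2\le n.\tag{8}$$

**Rank.** Fix a leaf and a subset $S$. By (8), one of the $K$ steps assigned to $S$ has $\|\Sigma v\|^2\le n\varepsilon$. The covariance at the leaf then satisfies $v^\top\Sigma_{\rm leaf}v\le\sqrt{n\varepsilon}$, where $v$ is a unit vector in $\mathbb R^S$. All eigenvalues are at most $1$, so the principal minor of $\Sigma_{\rm leaf}$ indexed by $S$ is at most $\sqrt{n\varepsilon}$.

**Mixture.** Fix $\zeta\in\mathbb R^n$ and let $\chi(m,\Sigma)=\exp(i\zeta\cdot m-\frac12\zeta^\top\Sigma\zeta)$. The average of $\chi$ over two siblings equals its value at their parent times
$$e^{\tau^2/2}\cos\tau=1+O(\tau^4),\qquad\tau=\varepsilon\,\zeta\cdot\Sigma v .$$
We have $|\chi|\le1$ and $\tau^4\le\varepsilon^2\|\zeta\|^4\cdot\varepsilon^2\|\Sigma v\|^2$. Summing over the levels and using (8) gives, as $\varepsilon\to0$,
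$$\int\chi\,d\Pi_\varepsilon=e^{-\|\zeta\|^2/2}+O(n\varepsilon^2\|\zeta\|^4).$$

**Limit.** Along a random path, $m$ is a martingale, so (8) gives $\int\|m\|^2d\Pi_\varepsilon\le n$. The measures $\Pi_\varepsilon$ are therefore tight. Each charges the compact set $\{\|m\|^2\le2n\}$, so the values $c_\varepsilon$ are bounded.

Choose a sequence $\varepsilon\to0$ along which $\Pi_\varepsilon\to\Pi$ weakly and $c_\varepsilon\to c_0$. The functions $\chi$, the principal minors, and $\min\{1,\|c-c_0\|\}$ are bounded and continuous, so their integrals pass to the limit. The first gives claim 1 and the last gives claim 3. Finally, a positive semidefinite matrix whose principal minors of order $d+1$ all vanish has rank at most $d$. This gives claim 2. $\square$

### B.2 The flat spectrum

**Proposition 12.** *Suppose $\rho_1=\dots=\rho_n=\theta\in(0,1)$. Then $J_t(s)\le d\,j_t(\theta)$ for all $t\in[0,1]$ and $s\in\mathcal S_d$. For $t=0$, the same holds for all $s\in\mathcal U_d$.*

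*Proof.* The score classes are invariant under rescaling of the inputs. So we may write the views as $W+\xi$ and $W+\xi'$. Here $W,\xi,\xi'$ are independent, $\xi,\xi'\sim N(0,I)$, and $W\sim N(0,\beta I)$ with $\beta=\theta/(1-\theta)$. Let $\mu$ be the law of one view.

For $\omega=(m,\Sigma)$ with $0\preceq\Sigma\preceq\beta I$, let $P_\omega$ be the law of the two views when $W\sim N(m,\Sigma)$. Its marginals are $\mu_\omega=N(m,I+\Sigma)$. Put $Q_\omega=\mu_\omega\otimes\mu_\omega$.

In an eigenbasis of $\Sigma$, after centering and scaling, $P_\omega$ is a product of laws $P_{\varrho_i}$. Here $\varrho_i=\sigma_i/(1+\sigma_i)\le\theta$, where the $\sigma_i$ are the eigenvalues of $\Sigma$.

For any continuous function $c(\omega)\in\mathbb R^d$, Theorem 6 (scaled by $\sqrt\beta$) provides a law $\Pi$ with
$$p_+=\int P_\omega\,d\Pi,\qquad\mu=\int\mu_\omega\,d\Pi .$$
Under $\Pi$, the function $c$ is constant and at most $d$ of the $\varrho_i$ are nonzero.

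**Case $0<t<1$.** Let $M_\omega\propto(dP_\omega/dQ_\omega)^tQ_\omega$, and let $\tilde\mu_\omega$ be its marginal. This marginal is a nondegenerate Gaussian whose parameters depend continuously on $\omega$. By dominated convergence,
$$c(\omega)=\mathbb E_{\tilde\mu_\omega}g$$
is continuous. Take the corresponding $\Pi$, and let $c_0$ be the constant value of $c$.

Put $\eta=\tilde\theta$ and $\varphi=b-\frac{1-\eta}2\|g-c_0\|^2$. Lemma 10 and (4) give
$$-J_t(s)\ge\int\Big[\Lambda^{P_\omega}_{\bar t}(-s)+2\Lambda^{\mu_\omega}_t(\varphi)\Big]d\Pi-\frac dt\,j_1(\eta).\tag{9}$$

Apply (3) to the first term in the bracket with $\nu=M_\omega$, and to the second with $\nu=\tilde\mu_\omega$. The terms containing $b$ cancel, and the KL divergences add over coordinates. The bracket is therefore at least
$$\Big[\tfrac12\mathbb E_{M_\omega}\|g(x)-g(y)\|^2-(1-\eta)\,\mathbb E_{\tilde\mu_\omega}\|g-c_0\|^2\Big]-\frac1{t\bar t}\sum_{i=1}^nH(\varrho_i).$$

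The correlations of $M_\omega$ are $\tilde\varrho_i\in[0,\eta]$, and $c_0$ is the mean of $g$ under $\tilde\mu_\omega$. So the first term is nonnegative by (5). The sum is at most $dH(\theta)$, since $H$ is increasing, $H(0)=0$, and at most $d$ of the $\varrho_i$ are nonzero. By (9) and (7),
$$J_t(s)\le\frac{d}{t\bar t}\big[H(\theta)+\bar t\,j_1(\tilde\theta)\big]=d\,j_t(\theta).$$

**Case $t=1$.** Apply Lemma 10 with $\eta=\theta$ and $c=\mathbb E_\mu g$, and use $\Lambda_1^\mu(\varphi)\ge\mathbb E_\mu\varphi$. By (5),
$$-J_1(s)\ge\tfrac12\mathbb E_{p_+}\|g(x)-g(y)\|^2-(1-\theta)\,\mathbb E_\mu\|g-c\|^2-d\,j_1(\theta)\ge-d\,j_1(\theta).$$

**Case $t=0$, $s\in\mathcal U_d$.** Take $c(\omega)=\mathbb E_{\mu_\omega}g$. Its constant value must be $\mathbb E_\mu g$. Hence
$$\int\mathbb E_{Q_\omega}s\,d\Pi=\mathbb E_\mu g\cdot\mathbb E_\mu h+\mathbb E_\mu a+\mathbb E_\mu b=\mathbb E_{p_\times}s .$$
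By (4), and then (3) with $\nu=Q_\omega$,
$$J_0(s)\le\int\mathrm{KL}(Q_\omega\|P_\omega)\,d\Pi=\int\sum_i j_0(\varrho_i)\,d\Pi\le d\,j_0(\theta).$$
The last step uses that $j_0$ is increasing and $j_0(0)=0$. $\square$

### B.3 Proof of Theorem 5

We treat $s\in\mathcal S_d$ with $t\in[0,1]$, and also $s\in\mathcal U_d$ with $t=0$.

**Step 1: change of measure.** Let $e=s-s_\star$. Define $\tilde P$ and $\tilde Q$ from $p_+$ and $p_\times$ by replacing the law of the $k$-th factor pair with $M_{\rho_k}$ for each $k\le d$.

With $Z=\prod_{k\le d}Z_t(\rho_k)$, we have $e^{-\bar ts_\star}p_+=Z\tilde P$ and $e^{ts_\star}p_\times=Z\tilde Q$. Therefore
$$J_t(s)=\sum_{k\le d}j_t(\rho_k)-\mathcal D(e),\qquad\mathcal D(e):=\Lambda^{\tilde P}_{\bar t}(-e)+\Lambda^{\tilde Q}_t(e).\tag{10}$$
The identity also holds at the endpoints. There $\tilde P=p_+$ if $t=1$, and $\tilde Q=p_\times$ if $t=0$, while $j_1(\rho)=\mathbb E_{P_\rho}\log r_\rho$ and $j_0(\rho)=-\mathbb E_{P_0}\log r_\rho$. It remains to show that $\mathcal D(e)\ge0$.

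Fix $\theta>0$ with $\rho_{d+1}\le\theta\le\rho_d$. Mark with $\flat$ the corresponding objects for the flat spectrum $\theta$. Proposition 12 says that $\mathcal D^\flat(s'-s_\star^\flat)\ge0$ for every $s'$ in the relevant class.

**Step 2: a channel from the flat model.** Given $(U,U')$, let $T,\xi,\xi'$ be independent standard Gaussian vectors in $\mathbb R^n$, and set
$$X_k=A_kU_k+B_kT_k+C_k\xi_k,\qquad Y_k=A_kU'_k+B_kT_k+C_k\xi'_k .$$

For $k>d$, take $A_k^2=\rho_k/\theta$, $B_k=0$ and $C_k^2=1-\rho_k/\theta$. This sends $P_\theta$ to $P_{\rho_k}$ and $P_0$ to $P_0$.

For $k\le d$, use the functions
$$\psi_1=\kappa v_-=\frac{\rho}{(1+\rho)(1-\bar t\rho)},\qquad\psi_2=\frac{\kappa\,(v_+-v_-)}2=\frac{t\rho^2}{(1-\rho^2)(1-\bar t^2\rho^2)} .$$
The first is strictly increasing in $\rho$ and the second is nondecreasing. We may therefore set
$$A_k^2=\frac{\kappa(\theta)}{\kappa(\rho_k)},\qquad C_k^2=\frac{\psi_1(\rho_k)-\psi_1(\theta)}{\kappa(\rho_k)},\qquad B_k^2=\frac{\psi_2(\rho_k)-\psi_2(\theta)}{\kappa(\rho_k)} .$$
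These choices give
$$A_k^2v_-(\theta)+C_k^2=v_-(\rho_k),\qquad A_k^2v_+(\theta)+2B_k^2+C_k^2=v_+(\rho_k).$$
By (6), the channel sends $M_\theta$ to $M_{\rho_k}$. Altogether it sends $\tilde P^\flat$ to $\tilde P$ and $\tilde Q^\flat$ to $\tilde Q$.

**Step 3: averaging the residual.** Let $e_T(U,U')$ be the average of $e(X,Y)$ over $\xi$ and $\xi'$.

Since $\xi$ and $\xi'$ are independent, the average of $g(X)\cdot h(Y)$ is $g_T(U)\cdot h_T(U')$. Here $g_T$ and $h_T$ are the averages of $g$ and $h$, and they have polynomial growth. They coincide when $g=h$.

The average of $s_\star(X,Y)$ has the cross term $\sum_{k\le d}\kappa(\rho_k)A_k^2U_kU'_k$. By the choice of $A_k$, this is exactly the cross term of $s_\star^\flat(U,U')$. All remaining terms have the form $q_T(U)+q_T(U')$, with $q_T$ quadratic.

Hence, for each $T$, the function $e_T+s_\star^\flat$ lies in the same score class as $s$. Jensen's inequality in $(\xi,\xi')$, followed by (4) in $T$, gives
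$$\mathcal D(e)\ge\mathbb E_T\,\mathcal D^\flat(e_T)\ge0.\tag{11}$$

**Step 4: equality.** If $\rho_d>\rho_{d+1}$, choose $\theta$ strictly between them. Then $C_k>0$ for every $k$.

Suppose $\mathcal D(e)=0$. Both terms of $\mathcal D(e)$ are then finite, and Jensen's inequality in $(\xi,\xi')$ is an equality in each of them. At least one of $t,\bar t$ is positive, and the exponential is strictly convex. So for almost every $(U,U',T)$, the residual $e(X,Y)$ is almost surely constant in $(\xi,\xi')$. Given $(U,U',T)$, the pair $(X,Y)$ has a positive density on $\mathbb R^{2n}$. Thus $e$ is almost everywhere constant. $\square$

### B.4 Proof of Theorems 4 and 9(a)

First let $0<t<1$, and put $A=\mathbb E_{p_+}e^{-\bar ts}$ and $B=\mathbb E_{p_\times}e^{ts}$. By (2) and the AM–GM inequality,
$$t\bar t\,L_{f_t}(s)=1-tA-\bar tB\le1-A^tB^{\bar t}=1-e^{-t\bar tJ_t(s)}.$$
At $t=0$ and $t=1$, the inequality $\log u\le u-1$ gives $L_{f_t}(s)\le J_t(s)$. For $s=s_\star+\text{const}$, these inequalities are equalities exactly when the constant is zero.

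By Appendix B.3, we conclude that $L_{f_t}(s)\le L_{f_t}(s_\star)$. Under the gap condition, equality forces $s=s_\star$. Since $e^{s_\star}$ is the density ratio of the first $d$ factors, $L_{f_t}(s_\star)=I_{f_t}(z_{1:d};z'_{1:d})$.

For a power mixture, $L_f=\int L_{f_t}\,\nu(dt)$. The exchange of integrals is justified by $(1-e^{-\bar ts})/\bar t\le s\le(e^{ts}-1)/t$. This proves the inequality for $f$. Equality for $f$ forces equality for some $t$.

Finally, suppose $s=s_\star$. Write $\bar g$ and $\bar h$ for the centered encoders, with $h=g$ in the shared case. Centering $s$ in both variables gives
$$\bar g(x)\cdot\bar h(y)=\ell(x)\cdot\ell(y).$$
Multiply by $\ell(y)$ and integrate over $y$. This gives $\mathbb E[\ell\bar h^\top]\,\bar g(x)=\mathbb E[\ell\ell^\top]\,\ell(x)$. The right side spans $\mathbb R^d$, so $\bar g=A\ell$ for an invertible matrix $A$. It follows that $\bar h=A^{-\top}\ell$. If $g=h$, then $A$ is orthogonal. $\square$

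### B.5 Proof of Corollary 7

Suppose both inequalities fail. Choose $\lambda,\lambda'>0$ at which the expressions defining $E_+$ and $E_\times$ exceed the two respective divergences. Put $t=\lambda'/(\lambda+\lambda')$ and $s'=(\lambda+\lambda')(s-\tau)$, which lies in $\mathcal S_d$. By Theorem 5,
$$t\,\mathrm{KL}(R\|p_+^{(d)})+\bar t\,\mathrm{KL}(R\|p_\times^{(d)})<t\bar t\,J_t(s')\le-\sum_{k\le d}\log Z_t(\rho_k).$$
But the left side equals the right side plus $\mathrm{KL}(R\|\bigotimes_{k\le d}M_{\rho_k})$, which is nonnegative. This is a contradiction. $\square$

### B.6 Proof of Theorem 8

A score that depends only on the first $d$ factors satisfies
$$L_{f_t}(s)\le I_{f_t}(z_{1:d};z'_{1:d})=\frac{Z_t(\rho')^d-1}{t(t-1)} .$$
This is finite by (6), and it does not depend on $n$.

**The encoder.** Let $N=n-d$. Label $x$ by the index and sign of the coordinate of largest absolute value among $x_{d+1},\dots,x_n$. The $2N$ labels are equally likely. Let $\hat g$ send them to equally spaced points on the unit circle, with opposite signs at antipodal points. Consider
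$$e^{s(x,y)}=\mu\exp\big(-\|\hat g(x)-\hat g(y)\|^2/2\sigma^2\big).$$

Let $S$ be the event that the two labels are equal if $t>1$, and opposite if $t<0$. Put $p=p_+(S)$ and $q=p_\times(S)=1/(2N)$. Choose $\mu$ so that $e^s=p/q$ on $S$.

Let $\sigma\to0$. Off $S$, the value $e^s$ tends to $0$ if $t>1$ and to $\infty$ if $t<0$. In both cases $e^{ts}$ and $e^{-\bar ts}$ tend to $0$ there. By (2),
$$L_{f_t}(s)\longrightarrow\frac{p^tq^{1-t}-1}{t(t-1)} .\tag{12}$$

Below, $(G,G')\sim P_\rho$, and each threshold $\tau$ satisfies $\tau^2=(2+o(1))\log N$.

**Case $t>1$.** Choose $\tau$ with $\Pr(|G|>\tau)=1/(4N)$. The labels agree if one factor exceeds $\tau$ in both views while all the other $N-1$ factors stay in $[-\tau,\tau]$ in both views. These $N$ events are disjoint. A union bound and the Gaussian tail estimate give
$$p\ge\tfrac N2\Pr(G>\tau,\,G'>\tau)=N^{1-2/(1+\rho)-o(1)}.$$
Hence $p^tq^{1-t}\ge N^{((2t-1)\rho-1)/(1+\rho)-o(1)}$.

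**Case $t<0$.** Choose $\tau$ with $\Pr(|G|>\tau)=(\log N)^2/N$. In each view, the largest absolute coordinate exceeds $\tau$ except with probability at most $e^{-(\log N)^2}$. Therefore
$$p\le2N\Pr(G-G'>2\tau)+2e^{-(\log N)^2}\le N^{1-2/(1-\rho)+o(1)}.$$
Hence $p^tq^{1-t}\ge N^{((1-2t)\rho-1)/(1-\rho)-o(1)}$.

In both cases the exponent is strictly larger than $(|2t-1|\rho-1)/2>0$, because $0<1\pm\rho<2$. The claim follows from (12). $\square$

### B.7 Proof of Theorem 9(b)

Constants in this proof may depend on $n$. Put $\lambda=\log(1/\delta)$, $K_0=\lceil1/(\delta\lambda^2)\rceil$ and $K=K_0^n$.

**The score.** Tile $\mathbb R^n$ by cubes of side $1/K_0$. Label the cubes by their position modulo $\mathbb Z^n$, and let $k(x)\in\{1,\dots,K\}$ be the label of $x$. The standard Gaussian density, periodized modulo $\mathbb Z^n$, is bounded. So each label has probability $O(1/K)$.

Let $\Delta(x)$ be the distance from $x$ to the union of the cube boundaries, and put $w(x)=Ke^{-\Delta(x)/\delta}$. Define
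$$s_0(x,y)=-\frac{(k(x)-k(y))^2+w(x)^2}{w(y)^2},\qquad V(y)=\mathbb E_xe^{s_0(x,y)},\qquad s=s_0-\log V(y).$$
The score $s$ is bounded. It lies in $\mathcal U_2$, with $g=(k,\,k^2+w^2)$ and $h=(2k,\,-1)/w^2$. Since $\mathbb E_{p_\times}e^s=1$,
$$L_{f_1}(s)=\mathbb E_{p_+}s_0-\mathbb E\log V .$$

**Positive pairs.** The function $\Delta$ is $1$-Lipschitz, so $w(x)/w(y)\le e^{\|x-y\|/\delta}$. If $k(x)\ne k(y)$, then $\Delta(y)\le\|x-y\|$, and so $|k(x)-k(y)|/w(y)\le e^{\|x-y\|/\delta}$. Thus
$$s_0(x,y)\ge-2e^{2\|x-y\|/\delta}.$$
Under $p_+$, the vector $x-y$ is a centered Gaussian with covariance at most $2\delta^2I$. Hence $\mathbb E_{p_+}s_0\ge-O(1)$.

**Negative pairs.** We always have $V\le1$. Suppose $\Delta(y)\ge(n+1)\delta\lambda$. For small $\delta$ we have $K\le\delta^{-n}$, so $w(y)\le K\delta^{n+1}\le\delta$. Separating the points $x$ with $k(x)=k(y)$ from the others gives
$$V(y)\le O(1/K)+e^{-1/\delta^2}=O(1/K).$$
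The remaining points $y$ have probability $O(\delta\lambda K_0)=O(1/\lambda)$. Therefore
$$-\mathbb E\log V\ge\big(1-O(1/\lambda)\big)\big(\log K-O(1)\big)\ge n\lambda-2n\log\lambda-O(1).$$

This proves the lower bound. By Theorem 4, the maximum of $L_{f_1}$ over $\mathcal S_2$ is $2j_1(\rho_1)=2\lambda$. $\square$
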